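# Regularized Wasserstein Proximal Sampling with Variable Preconditioners and No Divergence Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noise-free sampling from a Gibbs distribution on $\mathbb R^d$ when each of $N$ particles carries its own preconditioning matrix. We show that the variable-preconditioner scheme of Tan, Osher and Li has a spurious drift in its mean-field, small-regularization limit, and we repair it by averaging the matrices of each interacting pair. Our analysis assumes uniformly elliptic matrices and a potential that has bounded derivatives of orders two to four and is strongly convex at large distances. Log-concavity is not needed. We prove that every configuration in which each particle is locally stable approximates the target, whatever the matrices are. With suitable regularization, the total variation error of the smoothed particles is $O(N^{-2/(d+4)+\delta})$ for every $\delta>0$. With a stopping test and a curvature step, the method reaches this accuracy for fixed matrices, from any initialization in a fixed ball, in a number of iterations polynomial in $N$. It reaches error $O(N^{-1/(2d+2)+\delta})$ under any adaptation rule that changes a particle's matrix at most in proportion to its displacement. No derivative of the preconditioner is used. We also show that inaccurate fixed points are unstable under smooth Adam-type averaging, and that a causally masked version is asymptotically exact. Constants depend on the dimension, the potential and the bounds in the hypotheses.

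## 1. Introduction

The problem considered here is to approximate a Gibbs distribution
$$\pi(x)\propto \exp(-V(x)),\qquad x\in\mathbb R^d,$$
by finitely many points. When the geometry of $V$ changes across space, one would like to precondition the sampler by a matrix $M(x)$. Langevin methods then need the additional drift $\operatorname{div}M$ [5]. This term is costly for preconditioners such as that of Adam [7], and omitting it causes a bias that survives as the step-size vanishes [6].

Noise-free methods replace Brownian motion by an estimate of the score. The backward regularized Wasserstein proximal method [2] obtains this estimate from the kernel formula of [3]. Tan, Osher and Li [1] introduced its preconditioned form, PBRWP, and analyzed it for a constant matrix and Gaussian laws in the infinite-particle limit. For neural networks they proposed giving each particle its own Adam matrix. They left open both the justification of variable preconditioners and the error caused by finitely many particles. This work treats the two questions together.

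Earlier results do not cover this setting. Han, Osher and Li [4] prove convergence of densities for strongly log-concave targets, assuming uniform bounds on the iterates. Agazzi, Bruno, Pasqualotto and Rigollet [8] obtain finite-particle rates for a related flow with a resolvent kernel on the circle. For $M=I$, the energy used below is the Gaussian mollified interaction energy of [9], where convergence of global minimizers on compact domains is proved. For maximum mean discrepancy, [11] studies the integration error of stationary points. The closest landscape result is [10], which proves that local minimizers are accurate in dimension one when particle weights are also optimized. We know of no earlier guarantee for PBRWP with variable matrices.

Our contributions are the following. The accuracy results require Assumption 2.1 and uniformly elliptic matrices.

1. Section 3 identifies the spurious drift in the variable scheme of [1] and introduces a symmetrized scheme. The two schemes agree when all matrices are equal.
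2. Theorem 4.2 bounds the error of every locally stable configuration. The matrices need no regularity and may depend on the configuration in any way. The best resulting exponent is arbitrarily close to $2/(d+4)$, that of Gaussian kernel density estimation from independent samples.
3. Theorem 4.3 proves finite-time convergence of a safeguarded iteration from any initialization in a fixed ball. It allows every Lipschitz field $M(x)$, and history-dependent rules with the same speed limit. The adaptation need not diminish, and no divergence correction is used.
4. Theorem 4.4 shows that inaccurate fixed points of the plain iteration are unstable under smooth moving-average rules. Theorem 4.5 shows that causal masking and decreasing regularization give an asymptotically exact sequence, using only local minimization.

Several ingredients have precedents. Averaging covariances to obtain a positive definite kernel is the construction of Paciorek and Schervish [12]. Laplacians of interaction potentials are used to study local minimizers in [14], and the divergence of a particle velocity is related to a Stein discrepancy in [13]. We also use the semigroup form of Stein's method [15] and a matrix estimate of Kahan [16]. Full proofs are in the appendices.

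## 2. Background and Notation

We take inverse temperature one, normalize $\int e^{-V}=1$, and put $\psi=e^{-V/2}$. The algorithms do not use this normalization. We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^d)$. The centered Gaussian density with covariance $S$ is $\gamma_S$. Further,
$$\langle y\rangle=(1+|y|^2)^{1/2},\qquad \|z\|_M^2=z^\top M^{-1}z,\qquad \ell=\log(3N),\qquad n=NT^{d/2},$$
where $T$ is the regularization parameter. For a fixed $\kappa\ge1$, all preconditioners belong to
$$\mathcal M=\{M=M^\top:\ \kappa^{-1}I\preceq M\preceq I\}.$$

**Assumption 2.1.** The potential $V$ is $C^4$, with bounded derivatives of orders two, three and four. There are $\mu_0>0$ and $b_0\ge0$ such that
$$(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge\mu_0|x-y|^2-b_0\quad\text{for all }x,y.$$

This assumption is in force throughout. It includes finite Gaussian mixtures with a common covariance, and it implies
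$$|\nabla V|\le C\langle y\rangle,\qquad V\le C\langle y\rangle^2,\qquad \min\{V,\ y\cdot\nabla V,\ |\nabla V|^2\}\ge c\langle y\rangle^2-C.\tag{2.1}$$
Constants depend only on $d,V,\kappa$, on the parameters $L,L_0,R$ when present, and on any subscripts. We always assume $T\le T_0$ for a small constant $T_0$. The number $\delta\in(0,1/2)$ is arbitrary.

The preconditioned regularized Wasserstein proximal [1] maps a Dirac mass to the probability density
$$\operatorname{WProx}^M_{T,V}\delta_x(y)\propto\exp\Big(-\frac{V(y)}2-\frac{\|y-x\|_M^2}{4T}\Big).$$
A *configuration* is a family $(x_i,M_i)_{i\le N}$ in $\mathbb R^d\times\mathcal M$. We measure both its smoothed density and its raw particles:
$$\tilde\rho=\frac1N\sum_i\operatorname{WProx}^{M_i}_{T/2,V}\delta_{x_i},\qquad 
\operatorname{Err}=\|\tilde\rho-\pi\|_{L^1}+\sup_{\|\varphi\|_{C^2}\le1}\Big|\frac1N\sum_i\varphi(x_i)-\int\varphi\,d\pi\Big|.$$
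Note that $\operatorname{Err}\le4$.

Let $\mathcal L=\Delta-\nabla V\cdot\nabla$ and $Df=\nabla f+\frac12f\nabla V=\psi\nabla(f/\psi)$. Then
$$D^*D=-\Delta+U,\qquad U=\tfrac14|\nabla V|^2-\tfrac12\Delta V.\tag{2.2}$$
We use three known consequences of Assumption 2.1.

- **(F1)** $\|\nabla e^{t\mathcal L}\phi\|_\infty\le Ct^{-1/2}\|\phi\|_\infty$ for $0<t\le1$ [17, Section 4.7].
- **(F2)** $\operatorname{Lip}(e^{t\mathcal L}\phi)\le Ce^{-ct}\operatorname{Lip}(\phi)$ for $t\ge0$ [18].
- **(F3)** The Poincaré inequality $\|f-\langle\psi,f\rangle\psi\|\le C\|Df\|$ holds [19].

## 3. Symmetrized Variable-Preconditioner Method

### 3.1. Bias of the one-sided scheme

The variable scheme of [1] uses the Laplace approximation of the normalizing constants. It reads
$$x_i^+=x_i-\frac\eta2M_i\nabla V(x_i)+\frac\eta{2T}\sum_j\operatorname{softmax}(W_{i,\cdot})_j(x_i-x_j),\tag{3.1}$$
where $W_{ij}=-\|x_i-x_j\|^2_{M_j}/(4T)-\frac12\log\det M_j+\frac12V(x_j)$.

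**Proposition 3.1.** Let $M_i=M(x_i)$, where $M:\mathbb R^d\to\mathcal M$ is $C^1$ with bounded derivative. Replace the empirical measure in (3.1) by a positive density $\rho$ with $u=e^{V/2}\rho\in C_b^1$. As $T\to0$, the velocity $(x^+-x)/\eta$ converges pointwise to
$$-M\nabla\log(\rho/\pi)-\operatorname{div}M.$$

*Proof.* Put $h(y,z)=u(y)\gamma_{M(y)}(z)$ and $\epsilon=\sqrt{2T}$. After substituting $y=x+\epsilon z$, the velocity is
$$-\frac12M\nabla V-\frac{\epsilon^{-1}\int z\,h(x+\epsilon z,z)\,dz}{\int h(x+\epsilon z,z)\,dz}.$$
Since $\int z\,h(x,z)\,dz=0$, dominated convergence shows that the numerator tends to $\int z\,(z\cdot\nabla_xh)\,dz=\operatorname{div}(uM)$. The denominator tends to $u$. ∎

Thus the limiting velocity at $\rho=\pi$ is $-\operatorname{div}M$. In dimension one it vanishes at $\rho\propto\pi/M$, the same biased law as for uncorrected Langevin dynamics [6].

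### 3.2. The symmetrized iteration

Let $M_{ij}=(M_i+M_j)/2$. We propose
$$x_i^+=x_i-\frac\eta2M_i\nabla V(x_i)+\frac\eta{2T}\sum_j\operatorname{softmax}(\widetilde W_{i,\cdot})_j\,M_iM_{ij}^{-1}(x_i-x_j),\tag{3.2}$$
$$\widetilde W_{ij}=-\frac{\|x_i-x_j\|_{M_{ij}}^2}{4T}-\frac12\log\det M_{ij}+\frac12V(x_j).$$
This choice has an exact energy for arbitrary matrices. Define
$$\chi_i=e^{V(x_i)/2}\gamma_{TM_i}(\cdot-x_i),\qquad f=\sum_i\chi_i,\qquad \mathcal E=\tfrac12\|f\|^2,$$
$$k_{ij}=\langle\chi_i,\chi_j\rangle=e^{(V(x_i)+V(x_j))/2}\gamma_{2TM_{ij}}(x_i-x_j),\qquad e_i=\sum_jk_{ij}.$$
The softmax weights in (3.2) are $k_{ij}/e_i$. Write $\nabla_i$ for the derivative in $x_i$ with all matrices held fixed. Differentiating $\mathcal E=\frac12\sum k_{ij}$ shows that (3.2) is
$$x_i^+=x_i-\eta\,e_i^{-1}M_i\nabla_i\mathcal E.\tag{3.3}$$

Changing the matrices can increase $\mathcal E$. This effect is measured by
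$$G_i=\frac{\partial\mathcal E}{\partial M_i}=\frac T2\int f\,\nabla^2\chi_i=\frac T2\sum_jk_{ij}\big(u_{ij}u_{ij}^\top-(2TM_{ij})^{-1}\big),\tag{3.4}$$
where $u_{ij}=(2TM_{ij})^{-1}(x_i-x_j)$. This sum does not involve the rule that produces the matrices. For parameters $L\ge0$ and $\lambda\in[T,1/T]$, we use the tests
$$|\nabla_i\mathcal E|\le Te_i+L|G_i|,\tag{S1}$$
$$\operatorname{tr}\nabla_i^2\mathcal E\ge\tfrac12|\nabla_i^2\mathcal E|-\lambda e_i-k_{ii}/T.\tag{S2}$$
The second test involves only a $d\times d$ block, and it requires $\nabla^2V(x_i)$.

**Algorithm 1 (safeguarded symmetrized PBRWP).** Given a configuration and parameters $T,\eta,\tau,\lambda,L$, repeat the following.

1. If some particles violate (S1), apply (3.2) to those particles simultaneously.
2. Otherwise, if some particle $i$ violates (S2), move it a distance $\tau$ along an eigenvector for the lowest eigenvalue of $\nabla_i^2\mathcal E$. Choose the sign so that the inner product with $\nabla_i\mathcal E$ is nonpositive.
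3. If neither case applies, stop.
4. Update the matrices within $\mathcal M$ by the chosen adaptation rule.

Some safeguard is needed for a worst-case result, since (3.2) never separates coincident particles with equal matrices.

## 4. Analysis for Finitely Many Particles

### 4.1. Stable configurations

**Definition 4.1.** A configuration is *$(\lambda,L)$-stable* if every $i$ satisfies (S1), (S2) and $|\nabla_i\mathcal E|\le\lambda e_i$.

In particular, a configuration is $(T,0)$-stable if each $x_i$ is a local minimizer of $\mathcal E$ with everything else held fixed.

**Theorem 4.2.** For all $N\ge1$ and $T\le T_0$, every $(\lambda,L)$-stable configuration satisfies
$$\operatorname{Err}\le C_\delta\log(1/T)\Big(\sqrt{\lambda T}+L\sqrt T+n^{-1/2+\delta}\Big).$$
For $T=N^{-2/(d+4)}$ and large $N$, every $(T,0)$-stable configuration therefore has $\operatorname{Err}\le C_\delta N^{-2/(d+4)+\delta}$.

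*Outline of the proof.* Summing (S2) over the particles bounds $\|Df\|$ in terms of the self-interaction fraction $\theta=\sum_i k_{ii}/\sum_{i,j} k_{ij}$. This excludes oscillations of $f$ at the scale of the kernel. Summing (S1) against vector fields then shows that $f^2$ nearly satisfies the integration by parts identity of $\pi$. A weighted form of that identity bounds $\theta$. Appendix A gives the full proof.

The requirement on $n$ is sharp up to logarithms. For $(T,0)$-stable configurations, the error vanishes if $T\to0$ and $n\ge\log^3(1/T)$. If $n\to0$, then $\tilde\rho$ concentrates on $N$ balls of vanishing total volume and cannot converge in $L^1$.

### 4.2. Convergence with adaptive matrices

**Theorem 4.3.** Fix $R,L_0\ge0$. There are constants $c_0,C_1,C_2>0$ with the following property. Suppose $T\ell^3\le c_0$, set $\eta=c_0T/\ell$, and start Algorithm 1 from any configuration with $\max_i|x_i|\le R$.

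**(a) Adaptive matrices.** Suppose that at every iteration
$$|M_i^+-M_i|\le L_0|x_i^+-x_i|\quad\text{for all }i.\tag{4.1}$$
Take $L=2d\kappa L_0$, $\tau=C_1T$ and $\lambda=C_2\ell^{3/2}T^{-1/2}$. The algorithm stops within $CN^2\ell T^{-3}$ iterations, and its output satisfies
$$\operatorname{Err}\le C_\delta\log(1/T)\big(\ell^{3/4}T^{1/4}+n^{-1/2+\delta}\big).$$

**(b) Fixed, unequal matrices.** Suppose the matrices are never changed. Take $L=0$, $\lambda=T$ and $\tau=c_0T(T/\ell)^{3/2}$. The algorithm stops within $CN^2\ell^3T^{-6}$ iterations, and its output satisfies
$$\operatorname{Err}\le C_\delta\log(1/T)\big(T+n^{-1/2+\delta}\big).$$

The proof is in Appendix B.2. In case (a), the choice $T=N^{-2/(d+1)}$ gives $\operatorname{Err}\le C_\delta N^{-1/(2d+2)+\delta}$ for large $N$. Condition (4.1) holds when $M_i=M(x_i)$ for a Lipschitz field, which includes the setting of Proposition 3.1. It also holds for any history-dependent rule whose increments are clipped accordingly.

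### 4.3. Moving-average preconditioners

We next consider (3.2) without safeguards or clipped increments. Let $g:\mathbb R^d\to\mathbb R^{d'}$ and $\mathsf M:\mathbb R^{d'}\to\mathcal M$ be $C^1$, with $\mathsf M\circ g$ being $L_0$-Lipschitz. Each iteration first sets
$$s_i^+=(1-\alpha)s_i+\alpha g(x_i),\qquad M_i=\mathsf M(s_i^+),\tag{4.2}$$
and then applies (3.2) to all particles. One example is Adam's second-moment rule without its transient bias correction. There $g$ is the coordinatewise square of $\nabla V$, and the diagonal scaling is smoothed and truncated to lie in $\mathcal M$.

**Theorem 4.4.** Let $\alpha\in(0,1]$, $\eta>0$ and $T\le T_0$. At every fixed point of this iteration, either the Jacobian has an eigenvalue of modulus greater than $1+\eta T^{-1/2}$, or
$$\operatorname{Err}\le C_\delta\log(1/T)\big(\ell^2T^{1/4}+n^{-1/2+\delta}\big).$$
The constant is independent of $\alpha$ and $\eta$.

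The proof is in Appendix B.3. This theorem does not assert that the plain iteration converges or that it has a stable fixed point.

### 4.4. Causal attention

The interaction in PBRWP is a self-attention block [1]. A causal mask restricts the softmax to $j\le i$, so that particles can be generated one at a time. It also lets each particle have its own regularization.

Fix $T_1\le T_0$ and set $T_i=T_1i^{-1/(d+4)}$. Given the earlier particles, choose any $M_i\in\mathcal M$ and define
$$J_i(x)=\frac12\Big\|\sum_{j<i}\chi_j+e^{V(x)/2}\gamma_{T_iM_i}(\cdot-x)\Big\|^2.$$
Here particle $j$ uses $T_j$, both in $\chi_j$ and in $\tilde\rho$.

**Theorem 4.5.** Suppose each $x_i$ is a local minimizer of $J_i$, and $J_i(x_i)\le J_i(y_i)$ for some starting point with $|y_i|\le R$. Then for every $N$, the first $N$ particles satisfy
$$\operatorname{Err}\le C_{T_1}\,\ell^{d/8}N^{-1/(2d+8)}.$$

Such points exist because $J_i$ is coercive. The standard guarantees for kernel herding [20] and Stein points [21] compare each new point with a global optimum. Here any local minimizer reached by descent suffices, even for a multimodal target. The proof is in Appendix C.

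## 5. Conclusion

Averaging the preconditioners of each pair gives PBRWP an energy whose locally stable configurations are all accurate, for small $T$ and enough particles. This yields a finite-particle convergence theorem with adaptive matrices and no divergence correction. The required number of particles is exponential in the dimension, and the constants depend on the Langevin mixing rate. We have not optimized the iteration bounds or tested the method numerically. It remains open whether the plain adaptive iteration converges, and whether the rate for fixed matrices also holds under (4.1).

## References

[1] H. Y. Tan, S. Osher and W. Li, *Preconditioned regularized Wasserstein proximal sampling*, arXiv:2509.01685.

[2] H. Y. Tan, S. Osher and W. Li, *Noise-free sampling algorithms via regularized Wasserstein proximals*, Res. Math. Sci. 11 (2024), 65.

[3] W. Li, S. Liu and S. Osher, *A kernel formula for regularized Wasserstein proximal operators*, Res. Math. Sci. 10 (2023), 43.

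[4] F. Han, S. Osher and W. Li, *Convergence of noise-free sampling algorithms with regularized Wasserstein proximals*, arXiv:2409.01567.

[5] Y.-A. Ma, T. Chen and E. Fox, *A complete recipe for stochastic gradient MCMC*, NeurIPS, 2015.

[6] T. Rensmeyer and O. Niggemann, *On the convergence of locally adaptive and scalable diffusion-based sampling methods for deep Bayesian neural network posteriors*, arXiv:2403.08609.

[7] D. Kingma and J. Ba, *Adam: A method for stochastic optimization*, arXiv:1412.6980.

[8] A. Agazzi, G. Bruno, F. Pasqualotto and P. Rigollet, *Quantitative diffusive limits for singular nonlocal transport*, arXiv:2609.11837.

[9] L. Li, Q. Liu, A. Korba, M. Yurochkin and J. Solomon, *Sampling with mollified interaction energy descent*, ICLR, 2023.

[10] T. J. Logarajah, J. Knoblauch and L. Sharrock, *On the optimisation landscape of overparameterised weighted MMD*, arXiv:2610.19861.

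[11] Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol and C. Oates, *Stationary MMD points*, arXiv:2505.20754.

[12] C. Paciorek and M. Schervish, *Nonstationary covariance functions for Gaussian process regression*, NeurIPS, 2003.

[13] S. Banerjee, K. Balasubramanian and P. Ghosal, *Improved finite-particle convergence rates for Stein variational gradient descent*, ICLR, 2025.

[14] D. Balagué, J. A. Carrillo, T. Laurent and G. Raoul, *Dimensionality of local minimizers of the interaction energy*, Arch. Ration. Mech. Anal. 209 (2013).

[15] J. Gorham, A. Duncan, S. Vollmer and L. Mackey, *Measuring sample quality with diffusions*, Ann. Appl. Probab. 29 (2019).

[16] W. Kahan, *Spectra of nearly Hermitian matrices*, Proc. Amer. Math. Soc. 48 (1975).

[17] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[18] A. Eberle, *Reflection couplings and contraction rates for diffusions*, Probab. Theory Related Fields 166 (2016).

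[19] D. Bakry, F. Barthe, P. Cattiaux and A. Guillin, *A simple proof of the Poincaré inequality for a large class of probability measures*, Electron. Commun. Probab. 13 (2008).

[20] Y. Chen, M. Welling and A. Smola, *Super-samples from kernel herding*, UAI, 2010.

[21] W. Y. Chen, L. Mackey, J. Gorham, F.-X. Briol and C. Oates, *Stein points*, ICML, 2018.

## Appendix A. Proofs for stable configurations

### A.1. Estimates for one particle

**Lemma A.1.** Let $M\in\mathcal M$ and $\lambda\in[T,1/T]$. Let $u$ be a finite nonnegative combination of Gaussian densities with arbitrary positive definite covariances. Put $\chi_x=e^{V(x)/2}\gamma_{TM}(\cdot-x)$ and $J(x)=\frac12\|u+\chi_x\|^2$. Fix $x$ and write $\chi=\chi_x$, $f=u+\chi$ and $e=\langle\chi,f\rangle$. If $|\nabla J(x)|\le\lambda e$, then
$$\langle x\rangle^ke\le C\int\langle y\rangle^k\chi f\qquad(k=2,4),\tag{A.1}$$
$$\Big|\int\chi\,Df\Big|\le C|\nabla J(x)|+C\int\big(T\langle x\rangle+|y-x|^2\big)\chi f.\tag{A.2}$$
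If also $\Delta J(x)\ge\frac12|\nabla^2J(x)|-\lambda e-\|\chi\|^2/T$, then
$$\langle D\chi,Df\rangle\le C\lambda\langle x\rangle^2e+C\big(\langle x\rangle^2+T^{-1}\big)\|\chi\|^2.\tag{A.3}$$

*Proof.* Let $\mathbb E$ denote expectation over $y$ with density $\chi f/e$. Set
$$z=y-x,\quad S=TM,\quad a=\tfrac12\nabla V(x),\quad p=\|\chi\|^2/e,\quad A=S^{-1}\operatorname{Cov}(z)S^{-1}-S^{-1}.$$
We have $\nabla_x\chi_x=(a+S^{-1}z)\chi$, and $\chi^2$ is proportional to $\gamma_{S/2}(z)$. Hence
$$r:=\frac{\nabla J}e=a+S^{-1}\mathbb Ez,\qquad 
H:=\frac{\nabla^2J}e=rr^\top+A+\tfrac12\nabla^2V(x)+p\big(aa^\top+\tfrac12S^{-1}\big).\tag{A.4}$$
In particular, $|\mathbb Ez|\le T(|r|+|a|)\le1+CT\langle x\rangle$. Thus $\langle x\rangle\le C\langle\mathbb Ey\rangle$, and Jensen's inequality gives (A.1).

Integration by parts gives $\int\chi\nabla f=e(r-a)$. Therefore
$$\int\chi\,Df=e\big(r+\tfrac12\mathbb E[\nabla V(y)-\nabla V(x)]\big).$$
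The expectation has size at most $C|\mathbb Ez|+C\mathbb E|z|^2$, which proves (A.2).

Next,
$$e^{-1}\int f\,\nabla^2\chi=A+(r-a)(r-a)^\top.\tag{A.5}$$
Taking traces and using (2.2) and (A.4) gives the exact identity
$$e^{-1}\langle D\chi,Df\rangle=-\operatorname{tr}H+2r\cdot a+p\big(|a|^2+\tfrac12\operatorname{tr}S^{-1}\big)+\mathbb E[U(y)-U(x)].\tag{A.6}$$

It remains to bound the last term. The vector $w=\nabla V(y)-\nabla V(x)$ satisfies $|w|\le C|z|$ and $|w-\nabla^2V(x)z|\le C\min(|z|,|z|^2)$. Consequently
$$\begin{aligned}U(y)-U(x)-\nabla U(x)\cdot z&\le C\langle x\rangle\min(|z|,|z|^2)+C|z|^2\\&\le CT\langle x\rangle^2+C\min(\langle x\rangle,T^{-1})|z|^2.\end{aligned}$$
By (A.4), $A\preceq(|H|+C)I$, so
$$\mathbb E|z|^2=|\mathbb Ez|^2+\operatorname{tr}(S+SAS)\le|\mathbb Ez|^2+CT+dT^2|H|.$$
Now use $|\nabla U(x)|\le C\langle x\rangle$, $|\mathbb Ez|\le CT(\lambda+\langle x\rangle)$ and $T\le\lambda\le1/T$. These give
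$$\mathbb E[U(y)-U(x)]\le C\lambda\langle x\rangle^2+CT|H|.$$
By hypothesis, $-\operatorname{tr}H\le-\frac12|H|+\lambda+p/T$. This absorbs $CT|H|$ in (A.6) and proves (A.3). ∎

The next lemma converts estimates on $f$ into estimates on $\operatorname{Err}$. It needs no stability, and particle $i$ may have its own $T_i\le T_0$.

**Lemma A.2.** Let $b_i=\int\langle y\rangle^2\psi\chi_i$. Then $\|f\|\ge cN$, $\sum_ib_i\le C\|f\|$, and
$$|\langle\psi,f\rangle-N|\le C\sum_iT_ib_i,\qquad \operatorname{Err}\le2\|\psi f/N-\pi\|_{L^1}+\frac CN\sum_iT_ib_i.\tag{A.7}$$

*Proof.* Put $S=T_iM_i$ and
$$a_i=\langle\psi,\chi_i\rangle=\int e^{-(V(x_i+z)-V(x_i))/2}\gamma_S(z)\,dz.$$
Jensen's inequality and a Gaussian integral give $-CT_i\le\log a_i\le CT_i\langle x_i\rangle^2$. Hence $b_i\ge a_i\ge c$ and $\|f\|\ge\langle\psi,f\rangle\ge cN$. Cauchy–Schwarz gives the bound on $\sum b_i$.

The $i$th density in $\tilde\rho$ is $K_i=\psi\chi_i/a_i$. Under $K_i$, with $z=y-x_i$, integration by parts gives
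$$\mathbb Ez=-\tfrac12S\,\mathbb E\nabla V(y),\qquad \mathbb E|z|^2=\operatorname{tr}S-\tfrac12\mathbb E[Sz\cdot\nabla V(y)].$$
Since $\mathbb E\langle y\rangle^2=b_i/a_i$, it follows that
$$|\mathbb Ez|+\mathbb E|z|^2\le CT_ib_i/a_i,\qquad\langle x_i\rangle^2\le Cb_i/a_i.$$
Thus $|\int\varphi K_i-\varphi(x_i)|\le CT_ib_i$ when $\|\varphi\|_{C^2}\le1$. Also $-CT_i\le a_i-1\le a_i\log a_i\le CT_ib_i$. As $\|K_i-\psi\chi_i\|_{L^1}=|a_i-1|$, summing over $i$ proves (A.7). ∎

### A.2. Force balance

From here until Appendix C, all particles use the same $T$. Put
$$\zeta_i=|y-x_i|/\sqrt T,\qquad \hat f=\sum_ie^{\zeta_i^2/4}\chi_i.$$
Call a positive weight $\omega$ *admissible* if $\log\omega$ is $T^{-1/2}$-Lipschitz. Sums and minima of admissible weights are admissible.

**Lemma A.3.** For every configuration and every admissible $\omega$,
$$\int\omega\hat f^2\le C\int\omega f^2,\qquad \sqrt T\,|Df|\le C(1+\sqrt T\langle y\rangle)\hat f,\tag{A.8}$$
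$$\chi_i(y)\le CT^{-d/2}\exp\big(\tfrac12V(y)+CT\langle y\rangle^2-\tfrac14\zeta_i^2\big).\tag{A.9}$$

*Proof.* For $s\in[T/\kappa,T]$ we have $s^{-1}-(s+T)^{-1}\ge1/(2T)$. Therefore
$$e^{|z|^2/(4T)}\gamma_{TM_i}(z)\le C\gamma_{TM_i+TI}(z),$$
and so $\hat f\le C\gamma_{TI}*f$. The first bound follows from Jensen's inequality and $\gamma_{TI}*\omega\le C\omega$. The second follows from $\sqrt T|\nabla\chi_i|\le\kappa\zeta_i\chi_i$. For (A.9), expand $V(x_i)$ about $y$ and apply Young's inequality. ∎

**Lemma A.4.** Suppose (S1) and $|\nabla_i\mathcal E|\le\lambda e_i$ hold for every $i$. Let $\xi$ be a locally Lipschitz vector field with $|\xi|\le\omega_0$ and $|\nabla\xi|\le\omega_1$, where $\omega_0,\omega_1$ are admissible. Then
$$\Big|\int(\xi\cdot\nabla V-\operatorname{div}\xi)f^2\Big|\le C\sqrt T\int(\omega_1+L\omega_0)\hat f\,|Df|+C(T+L\sqrt T)\int\langle y\rangle\omega_0\hat f^2.\tag{A.10}$$
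Moreover,
$$\int\langle y\rangle^4f^2+\sum_i\langle x_i\rangle^4e_i\le C\|f\|^2,\qquad \mathcal E\le CN^2T^{-d/2}.\tag{A.11}$$

*Proof.* The integral on the left of (A.10) equals
$$2\int f\,\xi\cdot Df=2\sum_i\int\chi_i\,(\xi-\xi(x_i))\cdot Df+2\sum_i\xi(x_i)\cdot\int\chi_i\,Df.$$
Admissibility gives
$$|\xi(y)-\xi(x_i)|\le\sqrt T\zeta_ie^{\zeta_i}\omega_1(y),\qquad|\xi(x_i)|\le e^{\zeta_i}\omega_0(y).$$
Integrating (3.4) by parts gives $|G_i|\le C\sqrt T\int\zeta_i\chi_i|\nabla f|$. Hence (A.2) and (S1) imply
$$\Big|\int\chi_i\,Df\Big|\le CT\int(1+\zeta_i^2)\langle y\rangle\chi_if+CL\sqrt T\int\zeta_i\chi_i\big(|Df|+\langle y\rangle f\big).$$
Sum over $i$ and use $(1+\zeta^2)e^\zeta\le Ce^{\zeta^2/4}$ to obtain (A.10).

Now take $\xi=\langle y\rangle^2y$. By (2.1) and (A.8),
$$c\int\langle y\rangle^4f^2\le C\int\langle y\rangle^3f^2+C\sqrt T\int\langle y\rangle^4f^2.$$
For small $T$ this gives $\int\langle y\rangle^4f^2\le C\|f\|^2$, and (A.1) bounds the sum in (A.11). In particular, a fixed ball $B$ carries at least half of $\int f^2$. By (A.9), $\|\chi_i\|_{L^2(B)}\le CT^{-d/4}$, which proves the energy bound. ∎

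### A.3. Proof of Theorem 4.2

Since $\operatorname{Err}\le4$ and $\lambda\ge T$, we may assume that $n\ge1$ and that $T$ is small depending on $\delta$. Put
$$F=f/\|f\|,\qquad \hat F=\hat f/\|f\|,\qquad\theta=\sum_ik_{ii}/\|f\|^2,\qquad\sigma=\lambda T+\theta\in[T^2,2].$$

**Step 1: the gradient of $F$.** Sum (A.3) over $i$. Using (A.11), $k_{ii}\le e_i$ and $\langle x\rangle^2\le T^{-1}+T\langle x\rangle^4$, we get
$$T\|DF\|^2\le C\sigma.\tag{A.12}$$

**Step 2: the tails.** Let $s=\delta/2$. Constants $s_0\in(0,s)$ and $\Lambda_*\ge1$, depending on $s$, will be chosen in that order. Define
$$\Lambda=\max\Big\{\Lambda_*,\frac{\log(1/\sigma)}{1-s}\Big\},\qquad\Phi(v)=(1-s)\min(v,\Lambda)+s_0\big(\min(v,2\Lambda)-\Lambda\big)_+.$$
Then $1\le e^{(1-s)\Lambda}\sigma\le2e^{\Lambda_*}$. Since $\sigma\ge T^2$, the product $T\Lambda$ is as small as we wish when $T$ is small.

Put $\omega=e^{\Phi(V)}$, $\xi=\omega y$ and $\mathcal I=\int\omega\langle y\rangle^2F^2$. As $0\le\Phi'\le1-s$, almost everywhere
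$$\xi\cdot\nabla V-\operatorname{div}\xi=\omega\big[(1-\Phi'(V))\,y\cdot\nabla V-d\big]\ge\omega\big(cs\langle y\rangle^2-C\big).$$
On $\{V\le2\Lambda\}$ we have $\langle y\rangle^2\le C\Lambda$. We may therefore use (A.10) with $\omega_0=\omega\langle y\rangle$ and $\omega_1=\omega_a+\omega_b$, where
$$\omega_a=C\omega\big(\langle y\rangle+s_0\min(\langle y\rangle^2,\Lambda)\big),\qquad\omega_b=C\min\big(\omega\langle y\rangle^2,\Lambda e^{(1-s)\Lambda}\big).$$
The logarithms of these weights, and of $\omega\langle y\rangle^2$, are $C\sqrt\Lambda$-Lipschitz. All of them are thus admissible.

For $\omega_a$ we use (A.8):
$$\sqrt T\int(\omega_a+L\omega_0)\hat F|DF|\le C\int\omega\langle y\rangle F^2+C(s_0+\sqrt{T\Lambda})\,\mathcal I.$$
For $\omega_b$ we use Cauchy–Schwarz and (A.12):
$$\sqrt T\int\omega_b\hat F|DF|\le C\,\mathcal I^{1/2}\big(\Lambda e^{(1-s)\Lambda}\sigma\big)^{1/2}.$$
The last term of (A.10) is at most $C\sqrt T\,\mathcal I$. Also $\omega\le e^{V_+}$, so $\int\omega\langle y\rangle F^2\le\mathcal I/K+C_K$ for every $K\ge1$. None of these constants depends on $s_0$ or $\Lambda_*$.

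Choose $s_0$ and $1/K$ small compared with $s$. For small $T$, absorbing the multiples of $\mathcal I$ gives
$$\mathcal I\le C_s\Lambda e^{(1-s)\Lambda}\sigma,\tag{A.13}$$
with $C_s$ independent of $\Lambda_*$.

**Step 3: the self-interaction.** Split $\theta=\|f\|^{-2}\int\sum_i\chi_i^2$ over $\Omega=\{V\le(1+s)\Lambda\}$ and its complement.

Outside $\Omega$, we have $\sum_i\chi_i^2\le f^2$ and $\omega\ge e^{(1-s)\Lambda+s_0s\Lambda}$. By (A.13), this region contributes at most $C_s\Lambda e^{-s_0s\Lambda}\sigma$. Fix $\Lambda_*$ so that this is at most $\sigma/2$ for all $\Lambda\ge\Lambda_*$. With $\Lambda_*$ fixed, (A.13) also gives $\mathcal I\le C_s\Lambda$.

Inside $\Omega$, (A.9) gives $\sum_i\chi_i^2\le CT^{-d/2}e^{V/2}f$. Moreover, $e^V/\omega\le e^{2s\Lambda}$ there, the volume of $\Omega$ is at most $C\Lambda^{d/2}$, and $\|f\|\ge cN$. This region therefore contributes at most
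$$\frac Cn\int_\Omega e^{V/2}F\le\frac Cn\,\mathcal I^{1/2}\Big(\int_\Omega\frac{e^V}\omega\Big)^{1/2}\le\frac{C_s}ne^{2s\Lambda}\le\frac{C_s}n\sigma^{-4s}.$$
Hence $\sigma\le2\lambda T+C_sn^{-1}\sigma^{-4s}$. Either $\sigma\le4\lambda T$ or $\sigma^{1+4s}\le C_s/n$, and so
$$\sqrt\sigma\le2\sqrt{\lambda T}+C_\delta n^{-1/2+\delta}.\tag{A.14}$$

**Step 4: total variation.** Let $\phi\in C_c^\infty$ with $|\phi|\le1$, and put $\xi_t=\nabla e^{t\mathcal L}\phi$. We have
$$\|\xi_t\|_\infty\le Ct^{-1/2}e^{-ct},\qquad\|\nabla\xi_t\|_\infty\le Ct^{-1}e^{-ct}.$$
The first bound follows from (F1) and (F2). For the second, apply (F1) to Duhamel's formula for $\partial_t\xi=\mathcal L\xi-\nabla^2V\xi$, started at time $\max(t/2,t-1)$.

Since $e^{t\mathcal L}\phi\to\int\phi\,d\pi$ pointwise and boundedly,
$$\int\phi\,(F^2-\pi)=\int_0^\infty\!\!\int(\xi_t\cdot\nabla V-\operatorname{div}\xi_t)F^2\,dy\,dt.$$
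For $t\le T$, the inner integral equals $2\int F\xi_t\cdot DF$, which has size at most $Ct^{-1/2}\|DF\|$. For $t\ge T$, apply (A.10) with constant weights. Together with (A.8), (A.11) and (A.12), this gives
$$\|F^2-\pi\|_{L^1}\le\epsilon:=C\log(1/T)\sqrt\sigma+CL\sqrt T.$$
We may assume $\epsilon\le1/4$. Since $\psi|F-\psi|\le|F^2-\psi^2|$, we also have $\|\psi F-\pi\|_{L^1}\le\epsilon$.

Put $\nu=\|f\|/N$. The first bound in (A.7) gives $|\nu-1|\le\nu(\epsilon+CT)$, so $\nu\le2$. The second then gives $\operatorname{Err}\le C(\epsilon+T)$. Now (A.14) completes the proof. ∎

## Appendix B. Proofs for the iterations

### B.1. Derivatives of the energy

**Lemma B.1.** Suppose $T\ell\le1$ and $\mathcal E\le E_0N^2T^{-d/2}$, and allow $c,C$ to depend on $E_0$. Then $\langle x_i\rangle^2\le C\ell$ and $e_i\ge cT^{-d/2}$. Consider any configuration $(x',M')$ with
$$|x_i'-x_i|\le\sqrt{T/\ell},\qquad|M_i'-M_i|\le L_0\sqrt{T/\ell}\quad\text{for all }i.$$
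There, for $1\le p+q\le3$, the derivatives in directions $v=(v_i)$ and $m=(m_i)$ satisfy
$$|\partial_x^p\partial_M^q\mathcal E[v,m]|\le C(\ell/T)^{p/2}\ell^q\sum_ie_i(|v_i|+|m_i|)^{p+q},\tag{B.1}$$
where $e_i$ is evaluated at $(x,M)$.

*Proof.* We have $cT^{-d/2}e^{V(x_i)}\le k_{ii}\le e_i\le2\mathcal E$. This gives $e^{V(x_i)}\le CN^2$ and the first two claims. With $\zeta=|x_i-x_j|/\sqrt T$, it also gives $k_{ij}/e_i\le CNe^{-\zeta^2/4}$.

Differentiate the explicit formula for $\log k_{ij}$. In the stated neighborhood, its first derivatives in positions and in matrices are bounded by $CT^{-1/2}(\sqrt\ell+\zeta)$ and $C(1+\zeta^2)$, respectively. Its derivatives of order $(p,q)$ are bounded by $CT^{-p/2}(\sqrt\ell+\zeta)^{p+2q}$. By the product rule, the corresponding derivatives of $k_{ij}$ are bounded by $CT^{-p/2}w_{ij}$, where
$$w_{ij}=k_{ij}(\sqrt\ell+\zeta)^{p+2q}\exp\big(C\zeta/\sqrt\ell+C\zeta^2\sqrt{T/\ell}\big).$$
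If $\zeta^2\le32\ell$, then $w_{ij}\le C\ell^{p/2+q}k_{ij}$. Otherwise, for small $T$,
$$w_{ij}\le CNe^{-\zeta^2/8}e_i\le Ce_i/N.$$
Thus $w$ is symmetric, with row sums at most $C\ell^{p/2+q}e_i$. This proves (B.1). ∎

In particular, $|\nabla_i\mathcal E|\le C\sqrt{\ell/T}\,e_i$ and $|G_i|\le C\ell e_i$. We also record an elementary inequality. If $H$ is a symmetric $d\times d$ matrix and $H\succeq-hI$ with $h\ge0$, then
$$\operatorname{tr}H\ge|H|-(d+1)h.\tag{B.2}$$
Indeed, either $|H|$ is the largest eigenvalue or $|H|\le h$.

### B.2. Proof of Theorem 4.3

Initially $\mathcal E\le E_0N^2T^{-d/2}$, with $E_0$ depending on $R$. We show that every iteration, including its matrix update, decreases $\mathcal E$. Lemma B.1 then applies throughout, by induction. The constants are chosen in the order $C_1,C_2,c_0$. A small $c_0$ ensures that $\lambda\le1/T$ and that all displacements are at most $\sqrt{T/\ell}$.

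**Gradient steps.** Let $\mathcal A$ be the set of particles violating (S1). For $i\in\mathcal A$, the increments satisfy $v_i=-\eta M_i\nabla_i\mathcal E/e_i$ and $|m_i|\le L_0|v_i|$. All other increments vanish. In case (b), $m=0$.

By the choice of $L$,
$$\nabla_i\mathcal E\cdot v_i+\operatorname{tr}(G_im_i)\le-\frac\eta{2\kappa}\frac{|\nabla_i\mathcal E|^2}{e_i}.$$
Since $\ell\le\sqrt{\ell/T}$, (B.1) bounds the second-order remainder by $C(\ell/T)\sum e_i|v_i|^2$. For small $c_0$, the energy therefore decreases by at least
$$\frac\eta{4\kappa}\sum_{i\in\mathcal A}\frac{|\nabla_i\mathcal E|^2}{e_i}\ge cT^3\ell^{-1}T^{-d/2}.$$

**Curvature steps.** Let $i$ be the particle moved, and use the notation of Lemma A.1. Since (S2) fails, the lowest eigenvalue $-h$ of $H=\nabla_i^2\mathcal E/e_i$ is negative. By (B.2),
$$|H|+\lambda+p/T\le2(d+1)h.\tag{B.3}$$

In case (b), Taylor's formula and (B.1) give
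$$(\mathcal E^+-\mathcal E)/e_i\le-\tfrac12h\tau^2+C(\ell/T)^{3/2}\tau^3\le-\tfrac14h\tau^2.$$
The decrease is at least $cT^6\ell^{-3}T^{-d/2}$.

In case (a), we must also control the matrix update. As (S1) holds, $|r|\le C\ell$. Also $|a|^2\le C\ell$, and $\ell^2\le\lambda$ when $C_2\ge1$. Equations (3.4), (A.4), (A.5) and (B.3) give
$$|G_i|/e_i\le CT\big(|H|+|r|^2+|a|^2+1+p/T\big)\le CTh.$$
A joint Taylor expansion in $(x_i,M_i)$, using (B.1), now yields
$$(\mathcal E^+-\mathcal E)/e_i\le CTh\tau-\tfrac12h\tau^2+C\ell^{3/2}T^{-1/2}\tau^2+C(\ell/T)^{3/2}\tau^3.$$
Choose $C_1$ so that the first term is at most $h\tau^2/8$. By (B.3), we can then choose $C_2$ so that the last two terms together are at most $h\tau^2/8$. The decrease is at least $h\tau^2e_i/4\ge cT^{3/2}T^{-d/2}$.

**Termination.** Since $\mathcal E\ge0$, these decreases give the stated iteration bounds. At termination (S1) and (S2) hold. In case (a), $|\nabla_i\mathcal E|\le C\ell e_i\le\lambda e_i$ for large $C_2$. In case (b), the bound $|\nabla_i\mathcal E|\le\lambda e_i$ is (S1) itself. The output is thus $(\lambda,L)$-stable, and Theorem 4.2 applies. ∎

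### B.3. Proof of Theorem 4.4

We need the following form of Kahan's estimate [16], and include its proof.

**Lemma B.2.** If $X,Y$ are $k\times k$ matrices and $Y$ is self-adjoint, then
$$|Y|\le\operatorname{spr}(X)+(1+2\lceil\log_2k\rceil)\,|X-Y|,$$
where $\operatorname{spr}$ is the spectral radius.

*Proof.* In a Schur basis, the diagonal part of $X$ has norm $\operatorname{spr}(X)$. The rest of $X$ is the strictly upper triangular part of $X-X^*$, and $|X-X^*|\le2|X-Y|$. Taking the strictly upper triangular part increases the norm by a factor at most $\lceil\log_2k\rceil$. To see this, split the indices into two halves, bound the upper right block directly, and recurse on the two diagonal blocks. ∎

We may assume $T\ell\le1$, since otherwise the error bound is trivial. At a fixed point, $\nabla_i\mathcal E=0$ for all $i$. By (A.11), Lemma B.1 applies. Suppose the Jacobian has spectral radius at most $1+\eta T^{-1/2}$.

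Give position and matrix perturbations the Hilbert norms whose squares are $\sum e_i\|v_i\|_{M_i}^2$ and $\sum e_i\operatorname{tr}(m_i^2)$. Define
$$B=\operatorname{diag}(M_i/e_i),\quad\mathcal H=B\nabla_x^2\mathcal E,\quad P=B\,\partial_M\nabla_x\mathcal E,\quad Q=\operatorname{diag}\big((\mathsf M\circ g)'(x_i)\big).$$
Then $\mathcal H$ is self-adjoint and $|Q|\le C$. By (B.1), $|P|\le C\epsilon_0$, where $\epsilon_0=\ell^{3/2}T^{-1/2}$. In the variables $(v,m)$, the linearized iteration is
$$\mathcal J=\begin{pmatrix}I-\eta\mathcal H-\eta\alpha PQ&-\eta(1-\alpha)P\\ \alpha Q&(1-\alpha)I\end{pmatrix}.$$
Every eigenvalue $\mu\ne1-\alpha$ of $\mathcal J$ is an eigenvalue of the original Jacobian: perturb $s_i$ by $\alpha g'(x_i)v_i/(\mu-1+\alpha)$. Hence $\operatorname{spr}(\mathcal J)\le1+\eta T^{-1/2}$. After the substitution $m=\sqrt{\alpha/(\eta\epsilon_0)}\,\tilde m$, both off-diagonal blocks have norm at most $C\sqrt{\eta\alpha\epsilon_0}$.

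Let $-h$ be the lowest eigenvalue of $\mathcal H$, and suppose $h$ exceeds a large constant times $\epsilon_0$. Write
$$(1+2\eta h)I-\mathcal J=\mathcal D+\mathcal R,\qquad\mathcal D=\operatorname{diag}\big(\eta(2hI+\mathcal H),\,(2\eta h+\alpha)I\big).$$
The block bounds give
$$|\mathcal D^{-1/2}\mathcal R\mathcal D^{-1/2}|\le C\sqrt{\epsilon_0/h}\le\tfrac12.$$
Set $X=\eta h(\mathcal D+\mathcal R)^{-1}$ and $Y=\eta h\mathcal D^{-1}$. Then $|Y|=1$, and a Neumann series gives $|X-Y|\le C\sqrt{\epsilon_0/h}$. Since $h\ge2T^{-1/2}$, the bound on $\operatorname{spr}(\mathcal J)$ gives $\operatorname{spr}(X)\le2/3$. Lemma B.2 now implies $1/3\le C\ell\sqrt{\epsilon_0/h}$.

In every case, therefore, $h\le C\ell^{7/2}T^{-1/2}$. This gives
$$\nabla_i^2\mathcal E\succeq-C\ell^{7/2}T^{-1/2}e_iI.$$
By (B.2), (S2) holds with $\lambda=C\ell^{7/2}T^{-1/2}$. If $\lambda\le1/T$, apply Theorem 4.2 with $L=0$. Otherwise the claimed error bound is trivial. ∎

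## Appendix C. Proof for causal attention

We prove Theorem 4.5. Put
$$f_i=\sum_{j\le i}\chi_j,\qquad Z_i=\|\langle y\rangle f_i\|^2,\qquad A_N=\max_{i\le N}\sqrt{Z_i}/i.$$
Constants without the subscript $T_1$ are independent of $T_1$.

**Location of the particles.** Since $T_1$ is small, $e^{V(x)/2-|x-y|^2/(4T_1)}\le C$ for all $x$ and all $|y|\le R$. Hence
$$J_i(y_i)-\tfrac12\|f_{i-1}\|^2\le CiT_i^{-d/2}.$$
The descent condition gives $\|\chi_i\|^2\le CiT_i^{-d/2}$. Thus $e^{V(x_i)}\le Ci$ and $\langle x_i\rangle^2\le C\log(3i)\le C/T_i$.

A ball $B$ of radius $C\sqrt\ell$ contains the unit balls around $x_1,\dots,x_N$. It follows that
$$\sum_{i\le N}e^{V(x_i)}\le C\sqrt N\sum_{i\le N}e^{V(x_i)/2}\le C\sqrt N\int_Bf_N\le CN^{3/2}\ell^{d/4}A_N.\tag{C.1}$$

**Telescoping.** Lemma A.1 applies to $J_i$ with $T=\lambda=T_i$. By (A.1) and (A.3),
$$\|Df_i\|^2-\|Df_{i-1}\|^2\le2\langle D\chi_i,Df_i\rangle\le CT_i(Z_i-Z_{i-1})+CT_i^{-d/2-1}e^{V(x_i)}.$$
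We have $T_i-T_{i+1}\le T_i/i$, $Z_i\le A_N^2i^2$ and $\sum_{j\le i}b_j\le CA_Ni$ for $i\le N$. Summation by parts gives
$$\sum_{i\le N}T_i(Z_i-Z_{i-1})\le CT_NN^2A_N^2,\qquad\sum_{i\le N}T_ib_i\le CT_NNA_N.$$
Also $T_N^{-d/2-2}=T_1^{-d/2-2}\sqrt N$. Combining these bounds with (C.1) and (A.7), we obtain
$$\frac{\|Df_N\|^2}{N^2}\le CT_NA_N^2+C_{T_1}T_N\ell^{d/4}A_N,\qquad\Big|\frac{\langle\psi,f_N\rangle}N-1\Big|\le CT_NA_N.\tag{C.2}$$

**Closing the estimate.** By (2.1), (2.2) and (F3),
$$Z_i\le C\big(\|Df_i\|^2+\|f_i\|^2\big)\le C\big(\|Df_i\|^2+\langle\psi,f_i\rangle^2\big).$$
Apply (C.2) at each index $i\le N$, and note that $T_i\log^{d/4}(3i)$ is bounded. This gives
$$A_N^2\le C+CT_1A_N^2+C_{T_1}A_N.$$
As $T_1$ is small, $A_N\le C_{T_1}$ for every $N$. Finally, (F3) and (C.2) give
$$\|\psi f_N/N-\pi\|_{L^1}\le\|f_N/N-\psi\|\le C_{T_1}\sqrt{T_N}\,\ell^{d/8}.$$
The theorem follows from (A.7). ∎
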